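# NEW EXPONENTIALS FROM OLD: KANTER'S METHOD WITH UNKNOWN RATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zolotarev's function turns two exponential variates of unknown rates into an exponential variate whose rate is a weighted geometric mean of the two. We ask which other rates can be produced. Let $F$ be a positive function of $n$ unknown rates, homogeneous of degree one. An exponential variate of rate $F$ can be obtained exactly from a bounded number of exponential inputs if and only if $F$ extends holomorphically, with positive real part, to the product of $n$ right half-planes. For all such $F$, $O(n)$ inputs of each rate suffice, and this order is optimal in the worst case. Three inputs in all suffice when $n=2$, and one input per edge suffices for the effective conductance of a network. We count inputs only, not arithmetic operations.

KEYWORDS AND PHRASES. Random variate generation. Kanter's method. Zolotarev's function. Bernoulli factory. Complete monotonicity. Saddle point method. Electrical networks.

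## Introduction

Let $U$ be uniform on $[0,\pi]$ and let $E,E_1,E_2$ be standard exponential, all independent. For $\alpha\in(0,1)$, set

$$B(u)=\frac{\sin u}{(\sin(\alpha u))^\alpha(\sin((1-\alpha)u))^{1-\alpha}}.$$

Kanter (1975) generates the unilateral stable variable $S_\alpha$ through $S_\alpha^{-\alpha}\stackrel{\mathcal L}{=}B(U)E^{1-\alpha}$. Devroye (2009) bases his generators for tilted stable laws on the same function, which is a power of Zolotarev's function, and notes its symmetry in $\alpha$ and $1-\alpha$. The meaning of the symmetry appears when Kanter's formula is inserted in the identity $(E_1/S_\alpha)^\alpha\stackrel{\mathcal L}{=}E$ of Shanbhag and Sreehari (1977). For $X_j=E_j/\lambda_j$, we obtain

$$B(U)\,X_1^\alpha X_2^{1-\alpha}\stackrel{\mathcal L}{=}\frac{E}{\lambda_1^\alpha\lambda_2^{1-\alpha}}.\tag{1}$$

The left side can be computed by someone who sees $X_1$ and $X_2$ but does not know their rates. Two other rules have this feature. The variable $\min(X_1,X_2)$ has rate $\lambda_1+\lambda_2$, and addition of independent complex normals gives

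$$\left|\sqrt{X_1}+e^{iU}\sqrt{X_2}\right|^2\stackrel{\mathcal L}{=}\left(\frac1{\lambda_1}+\frac1{\lambda_2}\right)E.\tag{2}$$

Which functions of the rates admit such a rule, and how many inputs does it take?

Suppose that we have $n$ independent streams of independent exponential variates, with unknown rates $\lambda\in(0,\infty)^n$, and a free supply of uniform variates. A *factory* for $F:(0,\infty)^n\to(0,\infty)$ is a measurable rule that reads inputs, possibly adaptively, and for every $\lambda$ halts almost surely with an exponential variate $Y$ of rate $F(\lambda)$. It has *budget* $(k_1,\dots,k_n)$ if it never reads more than $k_j$ inputs from stream $j$. Since the unit of time should not matter, we assume throughout that $F(c\lambda)=cF(\lambda)$ for $c>0$.

Write $\mathbb H=\{z:\operatorname{Re}z>0\}$. Call $F$ *admissible* if it extends to a holomorphic map $\mathbb H^n\to\mathbb H$. We prove that a finite budget is possible exactly for the admissible functions, and that one budget, of order $n$ per stream, serves them all (Theorem 1). For comparison, a sum of $M$ geometric means costs $M$ inputs per stream if we use (1) and take a minimum. The order $n$ cannot be improved (Theorem 4). Two rates and electrical networks have smaller budgets (Theorems 2 and 3).

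The corresponding problem for coins is the Bernoulli factory of Keane and O'Brien (1994), extended to several coins by Paes Leme and Schneider (2022). There a bounded number of tosses yields only polynomials, and the number needed grows with the degree. Nacu and Peres (2005) link factories with exponential tails to real analytic functions. We know of no earlier classification for exponential inputs and outputs.

On the analytic side, our problem is one of complete monotonicity. The closest work concerns negative powers of homogeneous polynomials that are positive on the orthant. Scott and Sokal (2014) showed that such a power can be completely monotone only if the polynomial has no zeros in $\mathbb H^n$. Wei (2026) proved that, conversely, some negative power of such a zero-free polynomial is completely monotone, by a gaussian comparison for the inverse Laplace transform. Our sufficiency proof has the same general plan. It must, however, treat $Fe^{-tF}$ for all $t>0$ and all admissible $F$, rational or not, with one fixed monomial as smoothing factor.

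The general factory is specified by a conditional law, given as an inverse Laplace transform. We make no claim about the arithmetic cost of sampling from it.

## Factories and Laplace transforms

By a *Laplace transform* we mean that of a positive measure on $[0,\infty)^n$, finite on $(0,\infty)^n$. The transform determines the measure. By the continuity theorem, a finite pointwise limit of Laplace transforms is again one, and the measures converge vaguely.

LEMMA 1. *$F$ has a factory with budget $(k_1,\dots,k_n)$ if and only if, for every $t>0$,*

$$\Phi_t(\lambda)\stackrel{\rm def}{=}F(\lambda)e^{-tF(\lambda)}\prod_j\lambda_j^{-k_j}$$

*is a Laplace transform.*

PROOF. We may assume that the whole budget is read. Let $X_j$ be the sum of the inputs from stream $j$, and let $\gamma$ be the measure with transform $\prod\lambda_j^{-k_j}$. Then $X$ has law $\prod\lambda_j^{k_j}e^{-\lambda\cdot x}\gamma(dx)$, and the conditional law of the inputs given $X$ is free of $\lambda$. Thus a factory amounts to a Markov kernel $K$ such that, for Borel sets $S$,

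$$\int K(x,S)\,e^{-\lambda\cdot x}\,\gamma(dx)=\int_S\Phi_t(\lambda)\,dt.$$

Given $K$, take $S=(t,t+h]$, divide by $h$, and let $h\downarrow0$ to see that $\Phi_t$ is a Laplace transform.

Conversely, let $\Phi_t$ be the transform of $\mu_t$, which is then vaguely continuous in $t$. The measure $dt\,\mu_t(dx)$ has $x$-marginal $\gamma$, because $\int_0^\infty\Phi_t\,dt=\prod\lambda_j^{-k_j}$. Disintegration over $x$ gives $K$. $\square$

THEOREM 1. *Let $F:(0,\infty)^n\to(0,\infty)$ be homogeneous of degree one. The following are equivalent.*

*(i) $F$ is admissible.*

*(ii) $F$ has a factory that reads at most $10^8n$ inputs from each stream.*

*(iii) $F$ has a factory whose total number $N$ of inputs satisfies $\mathbf E_\lambda\{s^N\}<\infty$ for all $s>1$ and all $\lambda$.*

Any finite budget implies (iii). We show now that (iii) implies (i), borrowing the analytic continuation from Nacu and Peres (2005) and the exclusion of zeros from Scott and Sokal (2014). That (i) implies (ii) is proved after two special cases.

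PROOF OF (iii) ⇒ (i). Let $N_j$ be the number, and $X_j$ the sum, of the inputs read from stream $j$. Fix $\lambda$, and for $\operatorname{Re}z_j>\lambda_j$ define

$$G_t(z)=\mathbf E_\lambda\Big\{1_{[Y>t]}\prod_j(z_j/\lambda_j)^{N_j}e^{-(z_j-\lambda_j)X_j}\Big\}.$$

The integrand is at most $s^N$ in modulus, where $s=\max_j|z_j|/\lambda_j$. So $G_t$ is holomorphic, and $\sup_t|G_t(z)|<\infty$. For real $z$, the product is the likelihood ratio at the halting time, whence $G_t(z)=e^{-tF(z)}$.

By the identity theorem, the functions obtained from different $\lambda$ patch together on $\mathbb H^n$, and $G_1=(G_{1/m})^m$ for all integers $m\ge1$. A zero of $G_1$ would thus have infinite order, so there is none. Hence $F=-\log G_1$ extends holomorphically to $\mathbb H^n$, and $G_t=e^{-tF}$ there. Boundedness in $t$ gives $\operatorname{Re}F\ge0$, and the minimum principle makes the inequality strict. $\square$

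REMARK 1. The power mean $((\lambda_1^p+\lambda_2^p)/2)^{1/p}$ has a finite budget if and only if $|p|\le1$. For $0<|p|\le1$, a sector of opening $|p|\pi$ is closed under addition, which gives admissibility. For $|p|>1$, the value $(\cos p\theta)^{1/p}$ at $(e^{i\theta},e^{-i\theta})$ tends to $0$ or $\infty$ before $\theta$ reaches $\pi/2$. The three rules of the introduction correspond to $p=0,1,-1$. $\square$

REMARK 2. Let $P$ be a homogeneous polynomial of degree $d\ge1$, positive on the orthant. Then $P^{1/d}$ has a finite budget if and only if $P$ has no zeros in $\mathbb H^n$. Necessity is clear. Conversely, for $x$ in the orthant and $y$ real, the zeros of $s\mapsto P(sx+iy)$ are purely imaginary. Thus $P(x+i\theta y)=P(x)\prod_{l=1}^d(1+i\theta\mu_l)$ with real $\mu_l$, and the continuous argument of $P$ stays below $d\pi/2$ in modulus. $\square$

## Two rates

Let $F$ be admissible with $n=2$. By the identity theorem, $F(cz)=cF(z)$ also for complex $c$, as long as $z$ and $cz$ lie in $\mathbb H^2$. The function $f(w)=\sqrt w\,F(\sqrt w,1/\sqrt w)$ continues $F(w,1)$ to $\mathbb C\setminus(-\infty,0]$. If $\operatorname{Im}w>0$ and $\theta$ is just below $\pi/2$, then $e^{-i\theta}f(w)=F(e^{-i\theta}w,e^{-i\theta})\in\mathbb H$. Therefore $\operatorname{Im}f(w)\ge0$.

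A function that is positive on $(0,\infty)$ and has such a continuation is a complete Bernstein function (Schilling, Song and Vondraček, 2012, Theorem 6.2):

$$f(w)=c_0+c_1w+\int_{(0,\infty)}\frac{w}{w+s}\,\nu(ds),$$

where $c_0,c_1\ge0$, $\nu\ge0$ and $\int(1+s)^{-1}\nu(ds)<\infty$. Substituting $s=(1-\mu)/(1+\mu)$, we find a finite positive measure $\sigma$ with

$$F(z_1,z_2)=\int_{[-1,1]}\frac{2z_1z_2}{(1+\mu)z_1+(1-\mu)z_2}\,\sigma(d\mu).\tag{3}$$

Conversely, every nonzero function (3) is admissible. Up to normalization, these are the functions that define the operator means of Kubo and Ando (1980).

THEOREM 2. *Every admissible function of two rates has a factory with budget $(1,2)$. The admissible function $\lambda_1+\lambda_1\lambda_2/(\lambda_1+\lambda_2)$ has none with budget $(1,1)$.*

PROOF. The criterion of Lemma 1 passes to pointwise limits. By (3), we may thus assume that

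$$f(w)=\epsilon\sqrt w+\sum_j\frac{c_jw}{w+s_j},$$

a finite sum with positive constants. This form is preserved by positive multiples, so it suffices to treat $t=1$. We integrate along a path of steepest descent, as Zolotarev (1986) does for stable laws and Bondesson (1992) for generalized gamma convolutions.

Fix $x>0$ and put $\phi(w)=f(w)-xw$. On $(0,\infty)$, $\phi$ has a maximum $v_0>0$ at a point $w_0$ with $\phi''(w_0)<0$. Hence a curve $\zeta(v)$, $v\ge v_0$, with $\phi(\zeta(v))=v$, leaves $w_0$ vertically into the upper half-plane. Along it, $\operatorname{Im}f(\zeta)=x\operatorname{Im}\zeta$. We note four facts.

- As $f$ maps the upper half-plane into itself and is not a Möbius map, the Schwarz–Pick lemma gives $|f'(\zeta)|<x$. So $\phi'(\zeta)\ne0$.
- From $x\operatorname{Im}\zeta\ge\epsilon\operatorname{Im}\sqrt\zeta$ we get $\operatorname{Re}\sqrt\zeta\ge\epsilon/(2x)$. So the curve stays away from $(-\infty,0]$.
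- The curve cannot return to $(0,\infty)$, where $\phi\le v_0$.
- At infinity, $\phi(w)\sim-xw$.

It follows that the curve continues for all $v>v_0$, and that $\zeta(v)\sim-v/x$.

For fixed $\kappa>0$, the function $z\mapsto\Phi_1(z,\kappa)$ is holomorphic on $\mathbb H$ and is $O(e^{-c\sqrt{|z|}})$ at infinity for some $c>0$. It is therefore the transform of its Bromwich integral. With $z=\kappa w$, that integral is

$$\frac1{2\pi i\kappa}\int_{w_0-i\infty}^{w_0+i\infty}e^{-\kappa\phi(w)}\,\frac{f(w)}{w}\,dw.$$

For large $|w|$, we have $|e^{-\kappa\phi(w)}|=O(e^{\kappa x\operatorname{Re}w})$ and $f(w)/w\to0$. Jordan's lemma allows us to move the path to the curve and its mirror image. Let $J(w)=\int_1^wf(s)\,ds/s$. The integral becomes

$$\frac1{\pi\kappa}\int_{v_0}^\infty e^{-\kappa v}\,d\operatorname{Im}J(\zeta(v))=\frac1\pi\int_{v_0}^\infty e^{-\kappa v}\operatorname{Im}J(\zeta(v))\,dv.$$

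Since $\operatorname{Im}J(\zeta)=2\epsilon\operatorname{Im}\sqrt\zeta+\sum_jc_j\arg(\zeta+s_j)\ge0$, $\Phi_1$ is the transform of a nonnegative function of $(x,v)$. This proves the first part.

For the second part, define

$$p_t(x_1,x_2)=1_{[x_1>t]}\,\mathbf P\left\{\left|\sqrt{x_1-t}+e^{iU}\sqrt{x_2}\right|^2>t\right\}.$$

By memorylessness and (2), $\mathbf E_\lambda\{p_t(X_1,X_2)\}=e^{-tF(\lambda)}$ for the given $F$. By uniqueness of Laplace transforms, a factory with budget $(1,1)$ must satisfy $\mathbf P\{Y>t\mid X=x\}=p_t(x)$ for almost all $x$.

At $x=(1,3/2)$, the least value $(\sqrt{x_2}-\sqrt{x_1-t})^2$ of the squared modulus is below $0.27$ for $t=0.5$ and above $1.26$ for $t=0.99$. Thus $p_{0.5}<1=p_{0.99}$ on a neighborhood of that point. This contradicts the monotonicity of $\mathbf P\{Y>t\mid X=x\}$ in $t$. $\square$

REMARK 3. For general $t$, the equation behind the proof is $X_1\zeta+X_2=tf(\zeta)$. When $f(w)=w^\alpha$, apply the law of sines to the triangle with vertices $0$, $X_2$ and $X_2+X_1\zeta$. It shows that there is a root of argument $u\in(0,\pi)$ precisely when $t=B(u)X_1^\alpha X_2^{1-\alpha}$. In this sense the root $\zeta$ replaces Zolotarev's function for a general mean. $\square$

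## Electrical networks

Consider a finite connected graph without loops, with edges $1,\dots,n$ and distinct vertices $o,o'$. Give edge $j$ the conductance $\lambda_j$, and let $F(\lambda)$ be the effective conductance between $o$ and $o'$. The minimum and rule (2) handle series-parallel graphs. The following algorithm handles all graphs. For a complex function $v$ on the vertices, $\nabla_jv$ is its increment along edge $j$, in any fixed orientation.

```
read one input X_j for every edge j
repeat  generate a uniform spanning tree T
        for j in T, generate Θ_j uniformly on [0, 2π]
        define v by v(o) = 0 and ∇_j v = √X_j exp(iΘ_j), j in T
until |∇_j v|² ≤ X_j for all j not in T
return |v(o')|²
```

THEOREM 3. *The algorithm is a factory for the effective conductance, with budget $(1,\dots,1)$. The expected number of iterations is the number $\tau$ of spanning trees.*

PROOF. Consider the first iteration, with $X$ random. Given $T$, the increments on $T$ are independent, with densities $(\lambda_j/\pi)e^{-\lambda_j|z|^2}$, and they determine $v$ with unit Jacobian. Given also $v$, an edge $j\notin T$ passes the test with probability $e^{-\lambda_j|\nabla_jv|^2}$. If there are $d+1$ vertices, an accepted $v$ thus has the defective density

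$$\frac1\tau\times\frac{\sum_T\prod_{j\in T}\lambda_j}{\pi^d}\exp\Big(-\sum_j\lambda_j|\nabla_jv|^2\Big)$$

on $\mathbb C^d$. By the matrix-tree theorem, the second factor is a probability density. It is that of the complex normal vector whose covariance is the inverse of the Laplacian grounded at $o$. Under this law, $|v(o')|^2$ is exponential with mean $1/F(\lambda)$.

In particular, the acceptance probability given $X$ has mean $1/\tau$ for every $\lambda$. By uniqueness of Laplace transforms, it equals $1/\tau$ for almost every $X$. Given $X$, the final $v$ therefore has law $\tau\,\mathbf P\{v\in\cdot\,,\ \text{accept}\mid X\}$. Now average over $X$. $\square$

REMARK 4. Holding a variable fixed across the iterations of a rejection loop usually changes the output law. It is harmless here because the acceptance probability does not depend on $X$. This invariance is a counterpart of the one found for planar branched polymers by Brydges and Imbrie (2003) and Kenyon and Winkler (2009), where the inequalities in the test are reversed. $\square$

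## A positivity lemma

For general $n$, we have no path on which the inversion integrand is real. We use the following lemma instead. Its proof inverts an integration by parts identity in a weighted norm on power series, a device known from the study of matrix models (Guionnet and Maurel-Segala, 2007). Below, $|\cdot|$ is the Euclidean norm.

LEMMA 2. *Let $V,a:\mathbb R^n\to\mathbb C$ be continuous, with $V(-u)=\overline{V(u)}$, $a(-u)=\overline{a(u)}$, and*

$$\operatorname{Re}V(u)\ge\tfrac12\log(1+|u|^2),\qquad|a(u)|\le1+|u|^2.$$

*Suppose that for $|u|<1$,*

$$V(u)=\tfrac12|u|^2+\sum_{m\ge3}W_m(u),\qquad a(u)=1+\sum_{m\ge1}a_m(u),$$

*where $W_m$ and $a_m$ are homogeneous polynomials of degree $m$ with $|W_m(u)|\le|u|^m/2$ and $|a_m(u)|\le|u|^m$ on $\mathbb R^n$. If $k\ge10^8n$, then $\int_{\mathbb R^n}ae^{-kV}du>0$.*

PROOF. Set

$$r=10^{-3},\quad\rho=\frac r2,\quad L=kr^2\ge100n,\quad c=\left(\frac k{2\pi}\right)^{n/2},\quad\varepsilon=2^ne^{-L/32}.$$

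Since $4\cdot2^n\le8^n<e^{L(1/32-1/200)}$, we have

$$4\varepsilon<e^{-L/200}.\tag{4}$$

*Step 1: polynomial inequalities.* For a homogeneous polynomial $p$ of degree $m\ge1$, let $[p]$ be its maximum modulus on the unit ball of $\mathbb C^n$. If $|z|\le1$, the vector $(ze^{-i\theta}+\bar ze^{i\theta})/2$ lies in the real unit ball, and $2^{-m}p(z)$ is a Fourier coefficient, in $\theta$, of the value of $p$ there. So $[p]$ is at most $2^m$ times the maximum on the real unit ball.

Let $[p]=1$, $|z|=1$, and let $w$ be Hermitian orthogonal to $z$, with $|w|\le1$. Then $|p(z+sw)|\le(1+|s|^2)^{m/2}$. Cauchy's estimates on the circles $|s|^2=1/m$ and $|s|^2=2/m$ give

$$|Dp(z)[w]|\le\sqrt{em},\qquad|D^2p(z)[w,w]|\le em.$$

Derivatives in the direction $z$ are given by Euler's identity. The $j$-th coordinate vector is $\bar z_jz$ plus such a $w$, so $|\partial_j^2p(z)|\le(m|z_j|+\sqrt{em})^2$. Consequently, with $\Delta=\sum_j\partial_j^2$,

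$$|\nabla p(z)|\le\sqrt{m^2+em}\le2m,\qquad|\Delta p(z)|\le2m(m+en).\tag{5}$$

For a power series with homogeneous parts $h_m$, define $\|h\|=|h_0|+\sum_{m\ge1}r^m[h_m]$. Put $W=\sum W_m$. From $[W_m]\le2^{m-1}$ and $[a_m]\le2^m$, we obtain

$$\|W\|\le5r^3,\qquad\sum_mm\|W_m\|\le13r^3,\qquad\|a-1\|\le\tfrac12.\tag{6}$$

*Step 2: integration by parts.* For $0\le\theta\le1$, let $V_\theta=|u|^2/2+\theta W$, and define

$$I_\theta(h)=c\int_{|u|\le\rho}he^{-kV_\theta}\,du,\qquad Z_\theta=I_\theta(1),$$

$$M_\theta=\sup\{|I_\theta(h)|:\|h\|\le1,\ h(0)=0\}.$$

By symmetry, $Z_\theta$ is real. On the ball of integration, $\operatorname{Re}V_\theta\ge|u|^2/4$, so $M_\theta\le2^{n/2}<\infty$.

Let $p$ be homogeneous of degree $m\ge1$, with $\|p\|=1$. Then $|p|\le2^{-m}$ on the ball. If $m>L/10$, it follows that $|I_\theta(p)|\le2^{n/2-L/10}\le\varepsilon$.

If $m\le L/10$, apply the divergence theorem to $e^{-kV_\theta}\nabla p$ and use $u\cdot\nabla p=mp$. This gives

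$$I_\theta(p)=I_\theta(p^*)-\frac c{k\rho}\int_{|u|=\rho}pe^{-kV_\theta}\,dS,\qquad p^*=\frac{\Delta p}{km}-\frac\theta m\nabla W\cdot\nabla p.$$

By (5) and (6),

$$\|p^*\|\le\frac{2(m+en)}L+\frac4{r^2}\sum_ll\|W_l\|\le0.26+52r<\frac12.$$

If $\Omega$ is the volume of the ball, then $c\,\Omega e^{-k\rho^2/8}\le c\int e^{-k|u|^2/8}du=2^n$. The sphere has area $n\Omega/\rho$, so the boundary term is at most

$$\frac n{k\rho^2}\,2^ne^{-k\rho^2/8}\le\varepsilon$$

in modulus. In both cases, $|I_\theta(p)|\le\frac12\max(|Z_\theta|,M_\theta)+\varepsilon$. Summing over homogeneous parts shows that $M_\theta$ obeys the same bound. Hence

$$Z_\theta\ge2\varepsilon\quad\text{implies}\quad M_\theta\le Z_\theta.\tag{7}$$

*Step 3: continuation in $\theta$.* The gaussian mass outside the ball is at most $e^{-k\rho^2/8}c\int e^{-3k|u|^2/8}du\le\varepsilon$. Thus $Z_0\ge1/2$. As long as $Z_\theta\ge2\varepsilon$, (6) and (7) give

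$$\left|\frac{dZ_\theta}{d\theta}\right|=k|I_\theta(W)|\le5kr^3Z_\theta=\frac L{200}Z_\theta.$$

So $Z_\theta\ge\frac12e^{-L/200}$ up to the first time that $Z_\theta=2\varepsilon$. By (4), there is no such time in $[0,1]$. Using (4), (6) and (7) again, we see that the real number $I_1(a)$ satisfies

$$I_1(a)\ge Z_1-\|a-1\|M_1\ge Z_1/2>\varepsilon.$$

*Step 4: the tail.* By the global bounds on $a$ and $V$,

$$\begin{aligned}c\int_{|u|>\rho}|ae^{-kV}|\,du&\le(1+\rho^2)^{1-k/4}\,c\int_{\mathbb R^n}(1+|u|^2)^{-k/4}du\\&=(1+\rho^2)^{1-k/4}\left(\frac k2\right)^{n/2}\frac{\Gamma(k/4-n/2)}{\Gamma(k/4)}.\end{aligned}$$

The first factor is at most $e^{-k\rho^2/8}$. The ratio of gamma functions is at most $(8/k)^{n/2}$, because $(\log\Gamma)'(s)\ge\log(s-1)$. The tail is thus at most $\varepsilon$, which is less than $I_1(a)$. $\square$

## The general factory

We first record what admissibility says about $F$ near $\mathbf 1=(1,\dots,1)$. For a real unit vector $\omega$, apply (3) to the admissible function $F(z_1(\mathbf 1+\omega)/2+z_2(\mathbf 1-\omega)/2)$ at $(1+s,1-s)$. For $|\operatorname{Re}s|<1$, this gives

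$$F(\mathbf 1+s\omega)=\int\frac{1-s^2}{1+\mu s}\,\sigma_\omega(d\mu)=\int\left(1-\mu s-\frac{s^2(1-\mu^2)}{1+\mu s}\right)\sigma_\omega(d\mu),$$

where $\sigma_\omega$ is a positive measure on $[-1,1]$ of mass $F(\mathbf 1)$. Let $F(\mathbf 1+y)=\sum F_m(y)$ be the homogeneous Taylor expansion, and set $Q=-F_2$. Expanding in $s$, we find for real $y$ that $Q(y)\ge0$ and

$$|F_m(y)|\le F(\mathbf 1)|y|^m\quad(m\ge0),\qquad|F_m(y)|\le Q(y)|y|^{m-2}\quad(m\ge2).\tag{8}$$

Taking $s=i|y|$, we find

$$|F(\mathbf 1+iy)|\le F(\mathbf 1)(1+|y|^2),\qquad\operatorname{Re}F(\mathbf 1+iy)\ge F(\mathbf 1)+\frac{Q(y)}{1+|y|^2}.\tag{9}$$

PROOF OF (i) ⇒ (ii) IN THEOREM 1. Let $k=10^8n$. Since $tF$ is admissible along with $F$, Lemma 1 only requires us to show that $\Phi(z)=F(z)e^{-F(z)}\prod z_j^{-k}$ is a Laplace transform.

Admissibility is preserved when the coordinates are rescaled. So (9) and $\prod(1+y_j^2)\ge1+|y|^2$ give, for every $\lambda\in(0,\infty)^n$,

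$$|\Phi(\lambda_1(1+iy_1),\dots,\lambda_n(1+iy_n))|\le\Phi(\lambda)(1+|y|^2)^{1-k/2}.$$

Therefore

$$g(x)=\frac1{(2\pi)^n}\int_{\mathbb R^n}e^{x\cdot(\lambda+iy)}\,\Phi(\lambda+iy)\,dy$$

is real and continuous on $\mathbb R^n$. By Cauchy's theorem it does not depend on $\lambda$. For a constant $C$ depending only on $n$,

$$|g(x)|\le C\,e^{x\cdot\lambda-F(\lambda)}F(\lambda)\prod_j\lambda_j^{1-k}.$$

We claim that $g\ge0$.

If $x\cdot\lambda\le F(\lambda)$ for some $\lambda$, replace $\lambda$ by $s\lambda$ and let $s\to\infty$ to get $g(x)=0$. This covers all $x\notin[0,\infty)^n$.

Otherwise, by continuity, it suffices to prove the claim with $x$ replaced by $x+\delta\mathbf 1$, $\delta>0$. After this replacement,

$$\psi(\lambda)\stackrel{\rm def}{=}x\cdot\lambda-F(\lambda)-k\sum_j\log\lambda_j\ \ge\ \sum_j(\delta\lambda_j-k\log\lambda_j).$$

So $\psi$ attains its minimum in the open orthant. Rescaling the coordinates, which multiplies $g(x)$ by a positive number, we may assume that it does so at $\mathbf 1$.

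The expansion of $\psi(\mathbf 1+y)$ then has no linear term. Its homogeneous parts of degree $m\ge2$ are

$$\psi_m(y)=-F_m(y)+\frac{(-1)^mk}m\sum_jy_j^m.$$

In particular $\psi_2(y)=Q(y)+k|y|^2/2$, and (8) gives $|\psi_m(y)|\le\psi_2(y)|y|^{m-2}$.

Choose a real invertible linear substitution $y=Ru$ with $\psi_2(Ru)=k|u|^2/2$. Then $|u|^2=|y|^2+2Q(y)/k\ge|y|^2$. Put

$$V(u)=\frac{\psi(\mathbf 1)-\psi(\mathbf 1+iRu)}k,\qquad a(u)=\frac{F(\mathbf 1+iRu)}{F(\mathbf 1)}.$$

Now $g(x)$ is a positive multiple of $\int ae^{-kV}du$, and we check the hypotheses of Lemma 2. The symmetries hold because $F$ is real on the orthant. The quadratic part of $V$ is $|u|^2/2$, and $W_m(u)=-i^m\psi_m(Ru)/k$ has modulus at most $|u|^m/2$. The bounds on $a$ and $a_m$ follow from (8), (9) and $|y|\le|u|$. Finally, by (9) and concavity of the logarithm,

$$\operatorname{Re}V(u)\ge\frac12\left(\log(1+|y|^2)+\frac{2Q(y)/k}{1+|y|^2}\right)\ge\frac12\log(1+|u|^2).$$

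Lemma 2 yields $g(x)>0$, and the claim follows.

For each $\lambda$, the function $(2\pi)^ne^{-\lambda\cdot x}g(x)$ is the Fourier transform of the continuous integrable function $y\mapsto\Phi(\lambda+iy)$. A nonnegative Fourier transform of such a function is integrable, and the inversion formula holds (Stein and Weiss, 1971, Corollary I.1.26). At $y=0$, the formula reads $\Phi(\lambda)=\int e^{-\lambda\cdot x}g(x)\,dx$. $\square$

## A lower bound

Theorems 2 and 3 may suggest that a fixed number of inputs per stream always suffices. It does not, even for networks, once several edges share one unknown conductance.

A Wheatstone bridge with one pair of opposite arms of conductance $2a$, the other pair of conductance $2b$, and a crosspiece of conductance $w$, has effective conductance

$$H(a,b,w)=a+b-\frac{(a-b)^2}{a+b+w}.$$

This function is admissible, since for complex arguments it equals $a|1-v|^2+b|1+v|^2+w|v|^2$ with $v=(a-b)/(a+b+w)$. We put many bridges in parallel.

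THEOREM 4. *Let $m,q\ge1$ and $n=m+q+1$. Every finite budget for the admissible function*

$$F(a_1,\dots,a_m,b,w_1,\dots,w_q)=\sum_{j=1}^m\sum_{l=1}^qH(a_j,b,w_l)$$

*allows at least $m/2$ inputs from each of the streams $w_1,\dots,w_q$.*

PROOF. By symmetry it suffices to consider the budget $k$ of the stream $w_1$. Fix $b=1$ and $w_2=\dots=w_q=M$, and write $\Phi_t(a,w)$ for the function of Lemma 1 at $w_1=w$.

For $w<w'$, the difference $\Phi_t(a,w)-\Phi_t(a,w')$ is a Laplace transform in $a$, because $e^{-wx}-e^{-w'x}\ge0$. Evaluated at $a=\mathbf 1+iy/\sqrt t$, it is thus a positive definite function of $y\in\mathbb R^m$. It remains so after multiplication by $\exp(tq\sum_j(a_j+1))$, which is a positive constant times a character.

Let $t\to\infty$. Up to a positive factor, the limit is

$$w^{-k}e^{-\beta(w)|y|^2}-(w')^{-k}e^{-\beta(w')|y|^2},\qquad\beta(w)=\frac1{2+w}+\frac{q-1}{2+M}.$$

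A continuous, integrable, positive definite function has a nonnegative integral. Hence $w^{-k}\beta(w)^{-m/2}$ is nonincreasing in $w$. Letting $M\to\infty$, so is $w^{-k}(2+w)^{m/2}$. As $w\to\infty$, this forces $k\ge m/2$. $\square$

Let $k(n)$ be the least number of inputs per stream that suffices for all admissible functions of $n$ rates. Theorem 2 says that $k(2)=2$. Theorems 1 and 4, with $q=1$, give

$$\frac{n-2}2\le k(n)\le10^8n,\qquad n\ge3.$$

With $m$ and $q$ as equal as possible, Theorem 4 gives $\sum_jk_j\ge n(n-2)/8$. So if the number of inputs from each stream is fixed in advance, the worst-case total is of exact order $n^2$.

REMARK 5. The constant $10^8$ was chosen to keep the estimates short, and we do not know $k(n)$ for any $n\ge3$. The bound per stream in Theorem 4 applies to adaptive factories too. We do not know whether such a factory can always keep its total number of inputs below order $n^2$. $\square$
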